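# Minimax Rates for Growing Patterns from Seeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In supervised pattern discovery, a score is learned from past patterns and then used to grow new patterns greedily from seeds. We determine how much labeled data is needed to find the patterns themselves. Suppose that patterns have at most $B$ observations, and that some score in a class of dimension $d$ grows each pattern correctly from every seed of at most $k$ observations. With $n$ labeled blocks, the minimax error has order $d(\log B+(B/2-k)_+)/n$. With $n$ labeled individual patterns, for large $n$, it has order $d(\log B+(B-k)_+)/n$. The upper bounds do not depend on the size of the database being searched. When $k$ is half the pattern size, the cost of pattern size is therefore logarithmic in one version of the problem and linear in the other.

## 1 Introduction

To *grow a pattern* is to start from a few observations, called the seed, and repeatedly add the observation that gives the highest-scoring set, stopping when no addition clears a threshold. Procedures of this kind are used to extend a few burglaries to a crime series [16] and a few search terms to a list [12]. Huggins and Rudin [9] gave them a statistical framework with two versions. In the *block* problem, the data are independent collections of patterns. In the *individual* problem, they are independent patterns mixed into one database.

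The bounds of [9] concern a surrogate loss, which asks the score to accept the subsets of a pattern and to reject those subsets with one outsider added. Greedy growth needs less than this, since it visits only one chain of subsets per seed. It also needs more than a small average loss, since a single outsider can derail it. We therefore ask: *if some score in the class grows the patterns correctly, how many labeled examples are needed to find new patterns, and how does this depend on the seeds from which that score succeeds?*

We answer this question, up to universal constants, for both versions. The table shows the order of $n$ times the minimax error, for large $n$.

| Some score succeeds from | Block problem | Individual problem |
|---|---|---|
| every single observation | $dB$ | $dB$ |
| every seed of size at most $B/2$ | $d\log B$ | $dB$ |
| every seed | $d\log B$ | $d\log B$ |

The linear cost arises because a labeled pattern does not show the order in which it was built. A greedy run can store information in the observations it has not yet added, use that information to choose between two completions, and then erase it by adding the rest. In the block problem, half-size seeds prevent this, because a set that cuts across true patterns has at most half of its observations in one of them.

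The nearest general theory is data-driven algorithm design, which treats greedy and linkage algorithms by counting their possible executions [1, 2, 3, 6]. For a database $X$, that method gives complexity $O(d(B+\log|X|))$ in our setting. Our bounds remove $|X|$, give the exact dependence on $k$, and are matched by lower bounds against all learners. Hidden intermediate steps also appear in autoregressive learning, where the cost of seeing only the final token can be linear in the number of steps [10], or can grow at essentially any slower rate [7]. That model has no counterpart of the seed size or of the partition constraint.

We borrow several tools. Lemma 3.1 is a small variant of the voting bounds of Montasser [13] and Hanneke and Shaeiri [8] for adversarially robust learning. Our lower bounds combine bit extraction [4] with the idea of coding for a memory with stuck cells [11]. Their logarithmic term resembles that of multiple-instance learning [15], and Appendix E gives each hypothesis a private observation, in the spirit of the Cantor classes in [5].

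Sections 2 and 3 treat the block problem, and Sections 4 and 5 the individual problem. Section 6 returns to the two applications. The longer proofs are in the appendices.

## 2 The Block Pattern Growing Problem

Let $\mathcal X$ be a totally ordered observation space. Fix a threshold $\theta\in(0,1)$ and integers $B\ge2$ and $k\ge1$. We write $U+x$ for $U\cup\{x\}$, take logarithms to base 2, and assume the usual measurability conditions.

A *score* $f$ maps finite nonempty subsets of $\mathcal X$ to $[0,1]$. The *run* of $f$ in a finite set $X$ from a nonempty seed $S\subseteq X$ is Step 2 of the algorithm in [9]. It starts at $U=S$ and finds the first maximizer $x$ of $f(U+x)$ over $X\setminus U$. If $f(U)>\theta$ and $f(U+x)>\theta$, it adds $x$ and repeats. Otherwise, or if $U=X$, it halts and returns $U$.

**Definition 2.1.** A score $f$ **recovers** $P$ in $X$ if $|P|\le B$ and the run returns $P$ from every seed $S\subseteq P$ with $|S|\le k$.

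**Definition 2.2.** Put $f(\emptyset)=\theta$. A **comparison** is a pair $(U,V)$ of finite sets, and its outcome under $f$ is $\mathbb I(f(U)>f(V))$. The **comparison dimension** of a class $\mathcal F$ of scores is the VC dimension of these outcome functions.

A class is *affine with $d$ parameters* if its members are $f_\beta(U)=\phi_0(U)+\langle\beta,\phi(U)\rangle$, with $\beta$ in a subset of $\mathbb R^d$. Its comparison dimension is at most $d$, because $d+1$ affine functions on $\mathbb R^d$ cannot realize every sign pattern. Throughout, $\mathcal F$ has comparison dimension at most $d$, where $d\ge1$.

A *block* $Q$ is a partition of a finite set $X_Q$ into patterns. Let $Q_1,\dots,Q_n,Q$ be i.i.d. from $\mathcal D$. A learner, which may be randomized, knows $\mathcal F,\theta,B,k$. It sees $Q_1,\dots,Q_n$ and $X_Q$, and outputs a partition $\hat Q$ of $X_Q$. The benchmark is
$$\eta=\inf_{f\in\mathcal F}\Pr[f\text{ fails to recover some }P\in Q\text{ in }X_Q].$$
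All of our rates are expressed through
$$\Delta(s)=\log B+(s-k)_+ .$$

## 3 Minimax Bounds for the Block Problem

**Theorem 3.1.** *There is a learner such that, for every $\mathcal D$ and $n$,*
$$\Pr[\hat Q\ne Q]\le 8\eta+\frac{64\,d\,\Delta(B/2)}{n+1}.$$

The bound covers all patterns of the new block at once, however many there are. The learner compares candidate patterns two at a time and settles each contest by a vote.

A *test* is a map $w:\mathcal F\to\{0,1\}$, and $f$ *passes* it if $w(f)=1$. It has *width* $M$ if it is determined by the outcomes of at most $M$ fixed comparisons. Given sets of tests $W_1,\dots,W_n$, call $I\subseteq[n]$ *consistent* if some $f\in\mathcal F$ passes every test in $\bigcup_{i\in I}W_i$. Choose such a score $f_I$ as a function of this union alone. The *vote* $v(w)$ is the average of $w(f_I)$ over all consistent $I$.

**Lemma 3.1.** *Let $W_1,\dots,W_{n+1}$ be exchangeable random sets of tests of width $M$, and form $v$ from the first $n$. Then*
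$$\Pr[\exists w\in W_{n+1}:v(w)\le\tfrac12]\le 8\inf_f\Pr[f\text{ fails a test in }W_1]+\frac{8d(4+\log M)}{n+1}.$$

*Proof.* See Appendix A. ∎

Let $P\ne P'$ be intersecting sets of size at most $B$. Their *duel* is the run in $P\cup P'$ from the first $\min\{k,|P\cap P'|\}$ observations of $P\cap P'$. It is followed only until it halts or adds an observation outside $P\cap P'$. A score passes the test $w_{P,P'}$ if that observation belongs to $P$, or if the run halts at $P$.

**Lemma 3.2.**

1. *No score passes both $w_{P,P'}$ and $w_{P',P}$.*
2. *If $f$ recovers $P$ in some $X\supseteq P\cup P'$, then $f$ passes $w_{P,P'}$.*
3. *The test $w_{P,P'}$ has width $4B^2\,2^{(|P\cap P'|-k)_+}$.*

*Proof.* The two tests use the same run. An observation of $P\cup P'$ outside the intersection lies in only one of the two sets, and the run cannot halt at both. This gives (1).

For (2), the run in $X$ chooses only observations of $P$. Deleting $X\setminus(P\cup P')$ changes neither these choices nor the decision to halt at $P$.

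For (3), the duel makes decisions only at sets $U$ between its seed and $P\cap P'$. There are $2^{(|P\cap P'|-k)_+}$ such sets. The decision at $U$ depends on comparisons among $\emptyset$, $U$, and at most $2B-2$ extensions of $U$. ∎

*Proof of Theorem 3.1.* The *candidates* of a block are the nonempty subsets of its observations of size at most $B$. Distinct candidates are *rivals* if $1\le|P\cap P'|\le B/2$. Associate with each block the tests $w_{P,P'}$ in which $P$ is a true pattern and $P'$ is a rival of $P$. If the block has a pattern larger than $B$, use instead one test that always fails.

Form the vote from the training blocks. Call a candidate $P\subseteq X_Q$ a *champion* if $v(w_{P,P'})>1/2$ for all of its rivals $P'$. By Lemma 3.2(1), two rivals cannot both be champions. The learner outputs the inclusion-maximal champions if they partition $X_Q$, and singletons otherwise.

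Suppose every test of $Q$ has vote above $1/2$, so that every true pattern is a champion. A candidate that meets two true patterns meets one of them in at most $B/2$ observations. It is a rival of that pattern and so is not a champion. Hence every champion lies inside a true pattern, and $\hat Q=Q$.

Now apply Lemma 3.1. Its infimum is at most $\eta$ by Lemma 3.2(2). By Lemma 3.2(3),
$$4+\log M\le 6+2\log B+(B/2-k)_+\le8\Delta(B/2).\qquad∎$$

For the converse, we make a run read one binary digit of a parameter, whichever observations the seed has already used up.

**Lemma 3.3.** *Let $A,C_0,C_1$ be disjoint nonempty finite sets and let $t\ge1$. Assume that either*

*(a) $|C_0|,|C_1|\ge2^{t-1}$, or*

*(b) $|A|-k\ge4t+8\lceil\log|A|\rceil$.*

*The sets $U$ and $U+c$, for $\emptyset\ne U\subseteq A$ and $c\in C_0\cup C_1$, can be given scores in $[1,4]$, affine in $\beta\in[0,1]$, with the following property at threshold $0$. If $2^t\beta\notin\mathbb Z$ and the $t$-th binary digit of $\beta$ is $b$, then from every seed of at most $k$ observations of $A$, the first observation added outside $A$ lies in $C_b$. If $|A|\ge2$, all pairs $\{a,c\}$ with $a\in A$ and $c\in C_0\cup C_1$ have score $1$.*

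*Proof.* See Appendix B. ∎

**Theorem 3.2.** *For all $d,B,k$ there is an affine class with $d$ parameters such that, for every $n$ and every learner, some $\mathcal D$ with $\eta=0$ gives*
$$\Pr[\hat Q\ne Q]\ge\frac1{108}\min\Big\{1,\frac{d\,\Delta(B/2)}{n+1}\Big\}.$$

*Proof.* See Appendix C. ∎

*Remark 1.* No rule that selects a single score from $\mathcal F$, as Step 1 of [9] does, achieves Theorem 3.1 for all classes. We adapt an example from [14]. Take $4n$ disjoint blocks whose patterns are singletons. For each $2n$-subset $J\subset[4n]$, place a private pair of observations in every block indexed by $J$. Let $f_J$ equal $1$ on singletons and on its own pairs, and $0$ elsewhere. Each comparison has the same outcome for all but at most one $J$, so the comparison dimension is at most $1$.

Let $\mathcal D$ be uniform on the blocks outside a uniformly random $J^*$, so that $\eta=0$. Given the sample, every index lies outside $J^*$ with probability at least $1/3$. The selected score $f_J$ fails on all $2n$ blocks indexed by $J$, and so fails with probability at least $1/3$.

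*Remark 2.* Suppose some score equals $1$ on all subsets of patterns and $0$ whenever one outsider is added, as the loss of [9] encourages. We may then vote on whether $f(\{x,y\})>\theta$ and output connected components. Lemma 3.1 with $M=1$ gives error at most $32d/(n+1)$. By Theorem 3.2, success from every seed is strictly weaker than this assumption: it costs a factor of order $\log B$.

## 4 The Individual Pattern Growing Problem

Now let $P_1,\dots,P_{n+m}$ be i.i.d. from a distribution $\mathcal P$ over patterns, and almost surely disjoint. Let $Z$ be their union. The learner sees $P_1,\dots,P_n$ and the unlabeled set $X=P_{n+1}\cup\dots\cup P_{n+m}$. It outputs a partition $\hat Q$ of $X$. Its error is the expected fraction of new patterns that it misses,
$$\operatorname{err}=\frac1m\sum_{i=n+1}^{n+m}\Pr[P_i\notin\hat Q],$$
and the benchmark is
$$\eta=\inf_{f\in\mathcal F}\Pr[f\text{ does not recover }P_1\text{ in }Z].$$

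The proof of Theorem 3.1 used the fact that all patterns of a block are champions simultaneously. Here a few new patterns may fail to be champions, and each of them can cause errors in many others. We will see that this changes the rate.

## 5 Minimax Bounds for the Individual Problem

**Theorem 5.1.** *There is a learner such that, for every $\mathcal P$, $n$ and $m$,*
$$\operatorname{err}\le8\eta+\frac{64\,d\,\Delta(B)}{n+1}.$$

*Proof.* Take as candidates the nonempty subsets of $Z$ of size at most $B$, and call any two distinct intersecting candidates rivals. Let $W_i$ consist of the tests $w_{P_i,P'}$ over all rivals $P'$ of $P_i$. If $|P_i|>B$, let it consist of one test that always fails. Form the vote from $W_1,\dots,W_n$ and define champions as before. Champions are now pairwise disjoint. Output those contained in $X$, and make the remaining observations singletons.

Since $Z$ is symmetric in the patterns, $W_1,\dots,W_n,W_i$ are exchangeable for each $i>n$. Lemmas 3.1 and 3.2 bound the probability that $P_i$ is not a champion, with $4+\log M\le8\Delta(B)$. ∎

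For lower bounds, we convert ambiguity within one fixed set into ambiguity among independent patterns.

**Definition 5.1.** An **$(N,q)$-switch** for $\mathcal F$ consists of a finite set $Y$, marked observations $a_1,\dots,a_N\in Y$, and partitions $Q_\sigma$ of $Y$ into $q$ patterns, indexed by $\sigma\in\{0,1\}^N$, such that:

- for each $\sigma$, some $f_\sigma\in\mathcal F$ recovers every pattern of $Q_\sigma$ in $Y$;
- the marked observations lie in distinct patterns of $Q_\sigma$;
- flipping $\sigma_\tau$ changes at most three patterns, including the one that contains $a_\tau$.

**Lemma 5.1.** *Suppose an affine class has an $(N,q)$-switch, and let $m=n\ge\max\{3,q/2\}$. There is an affine class with the same number of parameters for which every learner has $\operatorname{err}\ge N/(1460\,n)$ under some $\mathcal P$ with $\eta=0$.*

*Proof.* See Appendix D. ∎

**Theorem 5.2.** *There is a universal $c>0$ with the following property. For all $B,k$, all $d\ge2$, and $m=n\ge d\,2^B$, there is an affine class with at most $d$ parameters for which every learner has*
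$$\operatorname{err}\ge c\,\frac{d\,\Delta(B)}{n}$$
*under some $\mathcal P$ with $\eta=0$.*

*Proof.* See Appendix E. ∎

*Remark 3.* If $k\le B/3$, then $\Delta(B)\le4\Delta(B/2)$. Lemma 5.1, applied to at most $n$ of the blocks in Appendix C, then gives a lower bound of order $\min\{1,d\Delta(B)/n\}$ for all $d\ge1$ and $n\ge3$. For larger $k$, we have not determined the individual rate in general when $n<d\,2^B$.

*Remark 4.* Patterns larger than $B$ contribute only to $\eta$. Suppose pattern sizes have geometric tails, as in [9], and some score grows every pattern from each of its observations. Choosing $B$ of order $\log n$ in Theorem 5.1 gives error $O(d\log n/n)$.

*Remark 5.* These are statistical results, and the voting learner is not computationally efficient. The linear lower bounds use parameters with order $B$ binary digits. Such precision is necessary: for a finite class, the proof of Lemma 3.1 gives error $O(\eta+\log|\mathcal F|/n)$.

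## 6 Applications

### 6.1 Similarity Scores for Crime Series

Scores for crime series are built from weighted similarities between pairs of crimes [16]. The simplest such class is *mean similarity*. Given symmetric functions $s_0,\dots,s_d:\mathcal X^2\to[0,1]$ and a probability vector $\lambda$, put
$$f_\lambda(U)=\binom{|U|}{2}^{-1}\sum_{\{x,y\}\subseteq U}\ \sum_{j=0}^d\lambda_js_j(x,y),$$
with $f_\lambda=1$ on singletons. This class is affine with $d$ parameters. Although it is much more restricted than the scores of Lemma 3.3, it attains the worst-case rate for every fixed $k$.

**Theorem 6.1.** *Let $T=\lfloor(B-2)/(8k+4)\rfloor\ge1$ and $n\ge3$. In each of the two problems there is a mean similarity class on which every learner, under some distribution with $\eta=0$, has error at least $\min\{1,dT/n\}/1460$. In the individual problem we take $m=n$.*

*Proof.* See Appendix F. ∎

### 6.2 Set Completion

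In set completion [12], an example is a triple $(X,x,P)$ with $x\in P\subseteq X$. After $n$ i.i.d. examples, the learner predicts a new $P$ from $(X,x)$. Lists may overlap, and nothing is assumed about the rest of $X$.

**Corollary 6.1.** *Suppose some $f\in\mathcal F$ almost surely recovers $P$ in $X$. In the worst case over classes of comparison dimension at most $d$, the minimax probability of predicting $P$ incorrectly is $\Theta(\min\{1,d\Delta(B)/n\})$.*

*Proof.* For the upper bound, use the tests of Theorem 5.1 with each example's own $X$ in place of $Z$. Return the champion containing $x$, if there is one.

For the lower bound, apply Lemma 3.3(b) with $|A|=B-1$ and $C_b=\{c_b\}$. Give each $\{c_b\}$ score $1$, and give sets containing both $c_0$ and $c_1$ score $0$. Then $A+c_b$ is recovered, where $b$ is the digit being read. Take $x\in A$. With one such instance per parameter and digit, the sampling argument of Appendix C applies with $T=\lfloor(B-1-k-8\lceil\log(B-1)\rceil)/4\rfloor$, when this is positive. The blocks of Appendix C, with $x\in A_0$, give $T=\lfloor\log B\rfloor$. The larger of these two values is at least $\Delta(B)/26$, as computed in Appendix E. ∎

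## A Proof of Lemma 3.1

Fix $W_1,\dots,W_{n+1}$ and any $f\in\mathcal F$. Let $\kappa$ be the number of sets $W_i$ containing a test that $f$ fails. The family $\mathcal K$ of consistent subsets of $[n+1]$ is closed under taking subsets, and $|\mathcal K|\ge2^{n+1-\kappa}$.

Let $E$ be the set of $i$ such that the vote formed without $W_i$ is at most $1/2$ on some test of $W_i$. Fix one such test $w_i$ for each $i\in E$. Draw $I$ uniformly from $\mathcal K$ and put
$$F(I)=\{i\in E:w_i(f_I)=0\}.$$
Closure under subsets gives $\Pr[i\notin I]\ge1/2$. Given $i\notin I$, the set $I$ is uniform among the consistent sets that omit $i$. Therefore $\mathbb E|F(I)|\ge|E|/4$.

The set $F(I)$ is disjoint from $I$. So each possible value $F$ satisfies
$$\Pr[F(I)=F]\le\frac{2^{n+1-|F|}}{|\mathcal K|}\le2^{\kappa-|F|}.$$
Moreover, $F(I)$ is determined by the outcomes under $f_I$ of at most $M|E|$ fixed comparisons. If $|E|\ge d$, Sauer's lemma bounds the number of its values by $(eM|E|/d)^d$. Jensen's inequality now gives
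$$2^{|E|/4}\le\mathbb E\,2^{|F(I)|}\le2^\kappa(eM|E|/d)^d.$$
Since $\log(ex)\le x/8+4$ for all $x>0$, we obtain
$$|E|\le8\kappa+8d(4+\log M).$$
This also holds when $|E|<d$. By exchangeability, the probability in the lemma equals $\mathbb E|E|/(n+1)$, and $\mathbb E\kappa/(n+1)$ is the probability that $f$ fails a test in $W_1$. Take the infimum over $f$. ∎

## B Proof of Lemma 3.3

For a binary string $\rho$, let $z_\rho$ be the midpoint of the interval of numbers in $[0,1]$ whose binary expansion begins with $\rho$. Define
$$\psi_\rho(\beta)=3+2z_\rho\beta-z_\rho^2=3+\beta^2-(\beta-z_\rho)^2\in[2,4].$$
This is affine in $\beta$. Among strings of a given length $s\le t$, its unique maximizer is the length-$s$ prefix of $\beta$.

**Case (a).** Assign to each $c\in C_b$ a string $\rho(c)$ of length $t$ ending in $b$, so that every such string is used. Give subsets of $A$ score $2$, give $A+c$ score $\psi_{\rho(c)}$, and give the other sets score $1$. The run first fills $A$. It then adds an observation whose string is the prefix of $\beta$.

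**Case (b).** Put $L=\lceil\log|A|\rceil$ and $u=4L$. Identify the observations of $A$ with distinct vectors in $\mathbb F_2^L$.

*Keys.* We assign a *key* in $\mathbb F_2^L$ to each $u$-subset of $A$, so that every key occurs inside every $2u$-subset. Such an assignment exists. Each $2u$-set has at least $2^u$ subsets of size $u$, so a uniformly random assignment fails with probability at most
$$2^{2uL}\,2^L\exp(-2^{u-L})=\exp\big((8L^2+L)\ln2-8^L\big)<1.$$

*Spelling.* Let $\rho$ have length $s\le t$. Consider a set $R\subseteq A$ of size $u+2t-s$, and let $a$ be the key of its first $u$ observations. We say that $R$ *spells* $\rho$ if the bits $\langle a,x\rangle$ of its remaining observations, in order, read $\rho\,(01)^{t-s}$. A set spells at most one string. Call $R$ *blank* if it spells the empty string. We need two facts.

First, if $R$ spells $\rho$ with $s<t$, then deleting one observation can produce a set that spells $\rho0$, or one that spells $\rho1$. It suffices to delete the appropriate member of the first pair $01$ after $\rho$.

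Second, every $R$ with $|R|\ge2u+4t$ contains a blank set. Put aside its first $2u$ observations. The next $4t$ form $4t-1$ consecutive pairs of distinct vectors. A uniformly random $a$ gives different bits to the two members of each pair with probability $1/2$, so some $a$ does this for at least $2t$ pairs. The resulting bit sequence has at least $2t+1$ constant stretches, and so contains $(01)^t$ as a subsequence. Keep that subsequence, together with a $u$-subset of the first $2u$ observations whose key is $a$.

*Scores.* For nonempty $U\subseteq A$, write $R=A\setminus U$.

- If $R$ properly contains a blank set, $U$ has score $2$.
- If $R$ spells $\rho$, then $U$ has score $\psi_\rho$.
- If $R$ spells a string of length $t$ ending in $b$, and $c\in C_b$, then $U+c$ has score $2$.
- All other sets have score $1$.

The first two cases are exclusive, because they concern different sizes of $R$. In the third case $|U|=|A|-u-t\ge2$, so all pairs $\{a,c\}$ have score $1$.

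*The run.* A seed leaves $|R|\ge|A|-k\ge2u+4t$, so $R$ properly contains a blank set. While this remains true, an extension of score at least $2$ exists, and every such extension lies in $A$ and leaves a blank subset in $R$. The run therefore reaches a blank $R$.

Suppose $R$ spells the prefix of $\beta$ of length $s<t$. The extensions of score above $1$ are those whose complements spell a string of length $s+1$. By the first fact, the next prefix of $\beta$ is among these strings, so the run moves to a set whose complement spells it. When $s=t$, the only extensions of score above $1$ add an observation of $C_b$. ∎

## C Proof of Theorem 3.2

We construct real-valued affine scores $g_\beta$ with threshold $0$. The observation space is finite and the parameters are bounded. So for small $\varepsilon>0$, the scores $\theta+\varepsilon g_\beta$ lie in $[0,1]$ and have the same runs at threshold $\theta$. We use this convention in Appendix E and Corollary 6.1 as well.

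Put $G=\lfloor B/2\rfloor$, $\ell=\lfloor\log B\rfloor$, and
$$T=\max\Big\{\ell,\ \Big\lfloor\frac{G-k-8\lceil\log G\rceil}4\Big\rfloor\Big\}.$$
Since $\lceil\log G\rceil\le\ell$, we have $G-k\le4T+3+8\ell\le15T$. Also $\log B\le2T$. Hence $\Delta(B/2)\le18T$.

**The blocks.** For each $j\le d$ and $t\le T$, take four new groups $A_0,A_1,C_0,C_1$, each of size $G$. Call $A_i$ and $C_{i'}$ *adjacent with parity* $i\oplus i'$. A set is *admissible* if it lies in the union of two adjacent groups. Inadmissible sets have score $0$.

Apply Lemma 3.3 to each group, indexing its two adjacent groups by parity, so that it reads digit $t$ of $\beta_j$. Case (a) applies if $t\le\ell$, and case (b) applies otherwise. The four applications overlap only on pairs from adjacent groups. When $G\ge2$, these pairs receive score $1$ from both sides. When $G=1$, we have $t=1$, and a pair of parity $b$ receives $\psi_b$ from both sides. Give all remaining admissible sets score $1$.

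Let $\beta_j=z_{\sigma^j}$ with $\sigma^j\in\{0,1\}^T$, and write $b=\sigma^j_t$. Then both patterns of
$$\{A_0\cup C_b,\ A_1\cup C_{1-b}\}$$
are recovered. Indeed, a run from a seed within one group first leaves it for the adjacent group of parity $b$. Once a set meets two adjacent groups, its extensions of positive score are exactly those inside their union. The run fills that union and halts.

Any $N$ of these blocks together form an $(N,2N)$-switch, with one observation of each $A_0$ marked.

**Sampling.** Choose $N=\min\{dT,n+1\}$ of the blocks, and give each probability $1/(n+1)$. Put any remaining mass on a block with a single observation. Draw all the digits independently and uniformly. For every choice of digits, $\eta=0$.

The new block is one of the $N$ chosen blocks and is absent from the training data with probability
$$\frac N{n+1}\Big(1-\frac1{n+1}\Big)^n\ge\frac N{e(n+1)}.$$
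Its digit is then independent of everything the learner sees, so the learner errs with conditional probability at least $1/2$. Some choice of digits therefore gives error at least $\frac16\min\{1,dT/(n+1)\}$. Finally, use $T\ge\Delta(B/2)/18$. ∎

## D Proof of Lemma 5.1

Add to $Y$ a dummy observation, and give score $0$ to all sets containing it. It forms an additional singleton pattern under every $\sigma$.

**The class.** A *tagged observation* is a pair $(x,u)$ with $x\in Y$ and $u\in[0,1]^Y$. Order these lexicographically, with $x$ first. Call $(x,u)$ and $(y,u')$ *compatible* if $x\ne y$ and $u_y=u'_x$. A pairwise compatible set receives the score of its projection to $Y$, and every other set receives score $0$. This class is affine in the original parameters.

**The distribution.** Fix $\sigma$. For each pair $\{x,y\}$ lying in different patterns of $Q_\sigma$, draw one uniform *permanent* tag. These tags are part of the specification of $\mathcal P$.

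To sample from $\mathcal P$, select each $P\in Q_\sigma$ with probability $1/(2n)$, and the dummy pattern otherwise. Draw a *fresh* uniform tag for each pair $\{x,y\}\subseteq P$, including $x=y$. Output the copy of $P$ in which each $x$ carries, in coordinate $y$, the tag of $\{x,y\}$.

Almost surely, sampled patterns are disjoint. Two distinct observations are compatible exactly when they come from the same sampled copy, or from copies of different patterns. Consider a subset of one copy of $P$. Its compatible extensions add either an observation of that copy or a copy of an observation outside $P$. The run of $f_\sigma$ from a seed of size at most $k$ therefore makes the same choices as in $Y$, including ties, and returns that copy. Thus $\eta=0$.

**Indistinguishability.** Let $\sigma'$ be $\sigma$ with bit $\tau$ flipped. The two partitions have the same number of patterns. So each has $p$ patterns that the other lacks, where $p\in\{2,3\}$, and both families have the same union $Y_\tau$. Let $E_\tau$ be the event that each of these $p$ patterns is sampled exactly once among the new patterns and never in training. Under either $\sigma$ or $\sigma'$,
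$$\Pr[E_\tau]=\frac{n(n-1)\cdots(n-p+1)}{(2n)^p}\Big(1-\frac p{2n}\Big)^{2n-p}\ge\frac1{36e^3}>\frac1{730}.$$

On $E_\tau$, the data contain exactly one copy of each observation of $Y_\tau$, and these copies are unlabeled. Each pair within $Y_\tau$ has one uniform tag, shared by its two ends and appearing nowhere else. This is so whether the tag is permanent or fresh. All other patterns and tags are generated in the same way under $\sigma$ and $\sigma'$. After averaging over the permanent tags, the data on $E_\tau$ thus have the same law in both cases.

The pattern containing the copy of $a_\tau$ differs in the two cases, and a partition can be right in at most one. With $\sigma$ uniform, the probability that $E_\tau$ occurs and this pattern is missed is at least $1/1460$. The marked observations lie in distinct patterns, so the expected number of missed patterns is at least $N/1460$. Divide by $m=n$, and fix a choice of $\sigma$ and permanent tags that attains at least the average. ∎

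## E Proof of Theorem 5.2

Put $\ell=\lfloor\log B\rfloor$ and
$$T=\Big\lfloor\frac{B-1-k-8\lceil\log(B-1)\rceil}4\Big\rfloor,\qquad T^*=\max\{\ell,T\}.$$
Since $\lceil\log(B-1)\rceil\le2\ell$, we have $B-k\le4T+4+16\ell\le24T^*$. Hence $\Delta(B)\le26T^*$.

If $T\le\ell$, the blocks of Appendix C with $t\le\ell$ give a $(d\ell,2d\ell)$-switch, and Lemma 5.1 finishes the proof. Assume now that $T>\ell$.

We let a group of $B-1$ observations choose between two single observations. The difficulty is that the rejected observation must also belong to a recoverable pattern. We gather $T$ rejected observations into one pattern, which is often absent from the training data.

**The scores.** For each $j\le\lfloor d/2\rfloor$, use two parameters $\beta_j,\gamma_j\in[0,1]$ and a separate copy of the following observations:

- groups $A_1,\dots,A_T$, each of size $B-1$;
- observations $c_{t,b}$, for $t\le T$ and $b\in\{0,1\}$;
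- observations $\xi_\rho$, for $\rho\in\{0,1\}^T$.

Let $K_\rho=\{\xi_\rho\}\cup\{c_{t,1-\rho_t}:t\le T\}$. This set has $T+1\le B$ observations. Within each copy, define scores as follows.

1. For nonempty $U\subseteq A_t$, score $U$ and $U+c_{t,b}$ by Lemma 3.3(b), reading digit $t$ of $\beta_j$.
2. Give score $1/2$ to nonempty sets consisting only of observations $c_{t,b}$.
3. Give each subset of $K_\rho$ that contains $\xi_\rho$ the score $5-5\cdot4^T(\gamma_j-2z_\rho\beta_j+z_\rho^2)$.

All other sets, including those that meet two copies, have score $0$.

Take $\beta_j=z_\sigma$ and $\gamma_j=z_\sigma^2$ for some $\sigma\in\{0,1\}^T$. The score in (3) becomes $5-5\cdot4^T(z_\sigma-z_\rho)^2$. It equals $5$ if $\rho=\sigma$ and is at most $0$ otherwise.

**The patterns.** We claim that the following patterns, which partition the copy, are all recovered:
$$A_t+c_{t,\sigma_t}\quad(t\le T),\qquad K_\sigma,\qquad\{\xi_\rho\}\quad(\rho\ne\sigma).$$

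A run from a seed in $A_t$ adds $c_{t,\sigma_t}$ by Lemma 3.3. From the seed $\{c_{t,\sigma_t}\}$, extensions into $A_t$ score $1$. All its other extensions score at most $1/2$, because $c_{t,\sigma_t}\notin K_\sigma$. Once a set contains $c_{t,\sigma_t}$ and meets $A_t$, its positive extensions are exactly those into $A_t$. This proves the claim for the first kind of pattern.

A run from a seed in $K_\sigma$ first adds $\xi_\sigma$ if it is absent, since this gives score $5$ and every other extension scores at most $4$. It then fills $K_\sigma$ and halts. A run from $\{\xi_\rho\}$ with $\rho\ne\sigma$ halts at once.

**The switch.** Mark one observation in each $A_t$. Flipping digit $t$ of $\sigma$ to obtain $\sigma'$ changes only the patterns $A_t+c_{t,\sigma_t}$, $K_\sigma$ and $\{\xi_{\sigma'}\}$. Taking all copies together, we have a switch with
$$N=\lfloor d/2\rfloor T\ge\frac{d\,\Delta(B)}{78},\qquad q=\lfloor d/2\rfloor(T+2^T)\le d\,2^B.$$
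Lemma 5.1 completes the proof. ∎

## F Proof of Theorem 6.1

We rebuild the blocks of Appendix C using pairwise similarities. For $j\le d$ and $t\le T$, put $h=(2k+1)t$. Each of the four groups consists of a *hub* $o$ and *literals* $x_{r,s}^{y}$, for $r\le2k+1$, $s\le t$ and $y=\pm1$. We call $x_{r,s}^{+}$ and $x_{r,s}^{-}$ *twins*. Two groups together have $2+4h\le B$ observations.

**Similarities.** Pairs within a group, or from adjacent groups, have similarity $\theta+\varepsilon(\omega_\beta+\Omega)$. Here $\omega_\beta$ is an affine weight, defined below. All other pairs have similarity $0$. Choose $\Omega$ large and then $\varepsilon>0$ small, so that for all $\beta\in[0,d]^d$ the nonzero similarities lie strictly between $\theta$ and $\min\{1,\theta(1+B^{-2})\}$.

Let $s_0$ be the similarity at $\beta=0$, and $s_j$ the similarity at $d$ times the $j$-th unit vector. Every $\beta\in[0,1]^d$ then corresponds to a convex combination, with $\lambda_j=\beta_j/d$ for $j\ge1$.

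Admissible sets score above $\theta$. An inadmissible set contains a pair of similarity $0$. Any set of at most $B+1$ observations with such a pair scores at most
$$\theta(1+B^{-2})\Big(1-\frac2{B(B+1)}\Big)<\theta.$$
So from an admissible set $U$, the run takes the admissible extension $U+x$ with the largest *gain* $\sum_{u\in U}\omega_\beta(u,x)$, and halts if there is none.

**Weights.** Write $\omega_\beta=\omega_1+\omega_2$. Within a group, set
$$\omega_1(o,x_{r,s}^y)=y(\beta_j-\tfrac12),\qquad\omega_1(x_{r,s'}^{y'},x_{r,s}^y)=-2^{-s'-1}yy'\quad(s'<s).$$
If $o'$ is the hub of the adjacent group of parity $b$, set $\omega_1(o',x_{r,t}^y)=(2b-1)y$. Elsewhere $\omega_1=0$. Thus $|\omega_1|\le1$ for $\beta\in[0,1]^d$.

Define priorities $p(o)=h+3$ and $p(x_{r,s}^y)=h+3-(r-1)t-s$, all of which are at least $3$. Within a group, put $\omega_2(x,x')=3(p(x)+p(x'))$, except that twins have $\omega_2=-H$. Across adjacent groups, let $\omega_2$ be three times the number of hubs in the pair.

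**The order of the run.** Let $U$ lie in one group. The $\omega_2$-gains are as follows.

- An observation $x$ of that group with no twin in $U$ gains $3|U|p(x)+3\sum_{u\in U}p(u)$.
- An adjacent hub gains $3|U|+3\,\mathbb I(o\in U)$.
- An adjacent literal gains $3\,\mathbb I(o\in U)$.
- A literal whose twin is in $U$ gains at most $-3|U|$, provided $H$ is large enough.

Successive categories, and distinct priorities within the first category, differ by at least $3|U|$. The $\omega_1$-gains differ by at most $2|U|$, so they only break ties. The run therefore adds its own hub if it is absent. It then adds one literal from each pair of twins that the seed does not meet, in priority order. After that it adds an adjacent hub.

**The digit.** Take $\beta_j=z_{\sigma^j}$ with $\sigma^j\in\{0,1\}^T$. Suppose the seed contains no literal with first index $r$. When the run chooses between $x_{r,s}^{+}$ and $x_{r,s}^{-}$, having already chosen signs $y_1,\dots,y_{s-1}$, the $\omega_1$-gain of $x_{r,s}^y$ is
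$$y\Big(\beta_j-\tfrac12-\sum_{s'<s}2^{-s'-1}y_{s'}\Big).$$
This is binary search, and induction gives $y_s=2\sigma^j_s-1$.

A seed leaves at least $k+1$ indices $r$ untouched. Each of the at most $k$ other indices contributes $-1$, $0$ or $1$ to the sum of the signs of the literals $x_{r,t}^y$ in $U$. This sum therefore has the sign of $2\sigma^j_t-1$, and the run adds the adjacent hub of parity $\sigma^j_t$.

The blocks now have the recovery property used in Appendix C. Its sampling argument gives block error at least $\frac16\min\{1,dT/(n+1)\}$, which exceeds the stated bound.

For the individual problem, apply Appendix D to $N=\min\{dT,n\}$ of these blocks. Give similarity $0$ to incompatible pairs and to pairs containing a dummy, and keep all other similarities. The tagged class is then again a mean similarity class. Sets of at most $B+1$ observations containing a zero pair score below $\theta$, which is all that the argument of Appendix D requires of them. It gives $\operatorname{err}\ge N/(1460\,n)$. ∎
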